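# Bounding Chains for Independent Sets Can Fail Below the Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vigoda showed that the identity coupling of the hard-core Glauber dynamics contracts on every graph of maximum degree Δ when $\lambda<\frac{2}{\Delta-2}$. His distance extends to a potential for the bounding chain, which certifies that all copies have met and drives coupling from the past. We ask how far the constant 2 can be raised for this stronger conclusion. We raise it to $2+\varepsilon$, for an absolute $\varepsilon>0$, and show that it cannot be raised to the uniqueness constant $e$. For every $\alpha>2\ln2\,(1+\ln2)=2.347\ldots$ and all large Δ, there are graphs on which the bounding chain takes exponential time at $\lambda=\alpha/\Delta$. For $\alpha\ge5/2$ the same holds for Huber's bounding chain with slide moves, whatever the slide probability.

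## 1 Introduction

Let $G=(V,E)$ have $n$ vertices and maximum degree at most $\Delta\ge3$. The hard-core model with fugacity $\lambda>0$ gives each independent set σ probability proportional to $\lambda^{|\sigma|}$. The *Glauber dynamics* samples from this distribution by repeatedly updating one random vertex.

Luby and Vigoda [10] used a coupling to prove $O(n\log n)$ mixing on triangle-free graphs for $\lambda<\frac2{\Delta-2}$. Vigoda [14, 15] removed the restriction on triangles; the proof in [15] runs the chain on all subsets of $V$. Dyer and Greenhill [3] reached the same range with an additional slide move. Following Weitz [16], the mixing time for fixed Δ is now known to be $O(n\log n)$ whenever

$$\lambda<\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta},$$

by a theorem of Chen, Liu and Vigoda [2]. It can be exponential just above this value [11]. Here $\lambda_c(\Delta)>e/\Delta$ and $\Delta\lambda_c(\Delta)\to e$. Coupling proofs come close to $\lambda_c$ for large Δ and girth at least 7 [4]. For general graphs we know of no coupling analysis of this dynamics beyond $\frac2{\Delta-2}$.

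Vigoda's distance gives more than mixing. We show in Section 3 that it extends to a potential on subcubes of $2^V$. This potential forces a subcube containing *all* coupled copies to shrink to a point. The subcube process is the *bounding chain* of Häggström and Nelander [7] and Huber [8], and it is the standard way to run coupling from the past [13] for this model. Huber proved that it is fast for $\lambda<\frac2{\Delta-2}$ with slide probability $1/4$. Without slides, the analysis in [7] covers $\lambda<\frac1{\Delta-1}$. See [9] for the continuum analogues.

There are reasons to expect that the true range is $\lambda<\lambda_c$. On a bipartite graph the bounding chain without slides consists of the two extreme copies of a monotone coupling, so by [2, 13] it takes $O(n\log^2n)$ expected steps throughout that range. For spin glasses on sparse random graphs, the simulations of Péron and Budzynski [12] also place the slowdown at tree uniqueness. (For colorings a barrier is known; see the account in [12, Section 1.2].) We show that the expectation is false for independent sets, by a constant factor.

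We first define the chains. Fix a slide probability $p\in[0,1]$, where $p=0$ gives the Glauber dynamics. A step from $\sigma\subseteq V$ picks a uniform vertex $v$ and makes one of the following moves.

- With probability $\frac1{1+\lambda}$, a *removal*: delete $v$ from σ.
- With probability $\frac{(1-p)\lambda}{1+\lambda}$, a *plain insertion*: add $v$ if it has no neighbor in σ.
- With probability $\frac{p\lambda}{1+\lambda}$, a *sliding insertion*: if $v$ has at most one neighbor in σ, add $v$ and delete that neighbor.

The bounding chain keeps disjoint sets $L$ (surely occupied) and $D$ (undecided). Write $U=L\cup D$. Initially $L=\emptyset$ and $D=V$. If the chosen vertex $v$ has $k$ neighbors in $D$ and $m$ in $L$, the update is as follows [8, Section 4].

- A removal deletes $v$ from $U$.
- An insertion with $k+m=0$ places $v$ in $L$.
- A sliding insertion with $k+m=1$ places $v$ in $L$ and deletes its one neighbor from $U$.
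- Any other insertion with $m=0$ places $v$ in $D$.
- A sliding insertion with $m=1$ and $k\ge1$ places both $v$ and its neighbor from $L$ in $D$.

In the remaining cases nothing changes. Every copy driven by the same moves satisfies $L\subseteq\sigma\subseteq U$. Let $T$ be the first time that $D=\emptyset$. Coupling from the past, started $t$ steps back, succeeds with probability $\Pr[T\le t]$.

**Theorem 1** *Let $\alpha_*=2\ln2\,(1+\ln2)=2.347\ldots$, and suppose that either*

*(a) $p=0$ and $\alpha>\alpha_*$, or*

*(b) $0\le p\le1$ and $\alpha\ge5/2$.*

*There are $c>0$ and $\Delta_0$, depending only on α, with the following property. For every $\Delta\ge\Delta_0$ there are arbitrarily large graphs of maximum degree at most Δ on which, at $\lambda=\alpha/\Delta$,*

$$\Pr[T\le t]\le(t+1)\exp(-cn/\Delta)\qquad\text{for all }t\ge0.$$

When $\alpha\le e$, the Glauber dynamics on these same graphs mixes in $O(n\log n)$ steps [2]. The graphs are line graphs of expanders, and the slowdown comes from their triangles.

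Part (a) cannot be avoided by coupling the updates of the chosen vertex differently. Call a family $\{\sigma:A\subseteq\sigma\subseteq B\}$ a *subcube*. A *subcube scheme* picks a fresh uniform vertex $v$ at each step, and then a random map $f$ on independent sets. Given $v$ and the past, each $f(\sigma)$ must be distributed as the Glauber update of σ at $v$. The scheme maintains subcubes $I_t$, with $I_0=2^V$, such that $f(\sigma)\in I_{t+1}$ for every independent $\sigma\in I_t$.

**Corollary 2** *The bound of Theorem 1(a) holds for every subcube scheme, with $T$ the first time that $|I_t|=1$.*

In the other direction, the constant 2 is not optimal, and slides are not needed to pass it.

**Theorem 3** *There is an absolute constant $\varepsilon>0$ such that, for $p=0$, every graph of maximum degree at most $\Delta\ge3$, and every $\lambda\le\frac{2+\varepsilon}{\Delta-2}$,*

$$\Pr[T>t]\le12n\exp\Big(-\frac{\varepsilon t}{48n}\Big).$$

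In particular the identity coupling coalesces in $O(n\log n)$ steps at $\lambda=\frac2{\Delta-2}$, the boundary case discussed at the end of [15]. Together, the two theorems place the worst-case constant for $p=0$ and large Δ in $(2,\alpha_*]$.

## 2 Background

Each update rule preserves the following property:

$$\text{no vertex of }L\text{ has a neighbor in }U.\tag{1}$$

We consider only states satisfying (1). For a function $f$ of the state, define its drift by

$$\mathcal Lf=n(1+\lambda)\,\mathrm E[f(L_{t+1},D_{t+1})-f(L_t,D_t)\mid L_t,D_t].$$

Thus $\mathcal Lf$ is the sum, over all moves, of the change in $f$ times the *rate* of the move. At each vertex, removal has rate 1, plain insertion has rate $(1-p)\lambda$, and sliding insertion has rate $p\lambda$.

The lower bound uses the existence of expanders.

**Theorem 4 (Friedman [5])** *For every $r\ge3$ and $\eta>0$ there are arbitrarily large simple $r$-regular graphs whose adjacency eigenvalues, apart from one eigenvalue $r$, have absolute value at most $2\sqrt{r-1}+\eta$.*

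We choose η so that this bound is $2\sqrt r$. Let $H$ be such a graph on $N$ vertices, and let $h(X,Y)$ count the adjacent ordered pairs in $X\times Y$. The expander mixing lemma [1] gives, for all vertex sets $X,Y$,

$$\Big|h(X,Y)-\frac{r|X||Y|}N\Big|\le2\sqrt r\,N.\tag{2}$$

## 3 Analysis

Put $r=\lfloor\Delta/2\rfloor+1$, take $H$ as above, and let $G$ be its line graph. Then $G$ has degree $2r-2\le\Delta$ and $n=rN/2$ vertices. We call the vertices of $H$ *nodes*, and regard $L$ and $D$ as sets of edges of $H$.

A node is *sealed* if it meets an edge of $L$. Its *load* is the number of edges of $D$ that it meets. By (1), sealed nodes have load zero. Let $S$ be the set of sealed nodes, let $A_k$ be the set of unsealed nodes of load $k$, and let $A_+=\bigcup_{k\ge1}A_k$. Define $a$ and $\rho>0$ by

$$a=\alpha/2=\rho(1+\rho).$$

The following informal picture, for $p=0$, explains the constant. The edges at a node form a clique of $G$. A real configuration uses at most one of them, but undecided edges do not exclude one another. When $A_+$ is small, a positive load $k$ therefore rises at rate about ρ and falls at rate $k$. Starting from 1, it rises $e^\rho-1$ times on average before it returns to zero, and each rise gives a new node load 1. So the uncertainty spreads when $\rho>\ln2$, which is the condition $\alpha>\alpha_*$.

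To prove this we give a node of load $k$ the weight $\varphi(k)=d_1+\dots+d_k$, with increments supplied by the next lemma.

**Lemma 5** *Suppose that $p=0$ and $\rho>\ln2$, or that $0\le p\le1$ and $\rho\ge0.724$. There are an integer $K$, a number $b>0$, and nonnegative numbers $d_k$ with $d_1=1$ and $d_k=0$ for $k>K$, such that all of*

$$\begin{aligned}
b_1&=-1+(1-p)\rho(1+d_2)-p\rho(1+d_*)+2p\rho^2(1+d_2),\\
b_k&=-kd_k+\rho(1+d_{k+1})+p\rho^2(2+d_2+d_{k+1})\qquad(k\ge2)
\end{aligned}$$

*are at least $b$. Here $d_*=\max_kd_k$. The numbers $K$ and $b$, and an upper bound on $d_*$, depend only on ρ.*

**Proof:**

In the first case, choose $\rho'\in(\ln2,\rho)$ and $K\ge2$ with $\sum_{j=1}^K(\rho')^j/j!>1$. Define $d_k=\rho'(1+d_{k+1})/k$ for $k=K,\dots,2$. Then $b_k\ge\rho-\rho'$ for all $k\ge2$. Unrolling the recursion gives $\rho'(1+d_2)=\sum_{j=1}^K(\rho')^j/j!$, so $b_1>0$.

In the second case, take $K=4$ and

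$$d_2=\begin{cases}0.4+1.2p&\text{if }p\le1/2,\\ 1+2.2(p-1/2)&\text{if }p\ge1/2.\end{cases}$$

Set

$$u=\rho+p\rho^2,\qquad g=\rho+p\rho^2(2+d_2),\qquad\kappa=1+\frac u3+\frac{u^2}{12},\qquad\theta=\frac{2d_2}{g\kappa}.$$

Let $d_4=\theta g/4$ and $d_3=\theta g(1/3+u/12)$. Since $d_2=\theta g\kappa/2$, we have $d_2\ge d_3\ge d_4$ and $d_*=\max(1,d_2)$. For $k\ge2$ we have $b_k=-kd_k+ud_{k+1}+g$. This equals $(1-\theta)g$ for $k=2,3,4$, and equals $g$ for larger $k$. It therefore suffices to prove that both

$$g\kappa-2d_2\qquad\text{and}\qquad\frac{b_1}\rho=(1+d_2)(1-p+2p\rho)-p(1+d_*)-\frac1\rho$$

are positive. Both increase with ρ, so we take $\rho=0.724$. Then $\rho^2>0.524$ and $1/\rho<1.382$.

For $p\le1/2$ we have $g\ge0.72+1.25p+0.62p^2$ and $\kappa\ge1.28+0.23p$. Hence

$$g\kappa-2d_2\ge0.12-0.64p+1.08p^2,\qquad b_1/\rho\ge0.018-0.173p+0.537p^2.$$

Both quadratics have negative discriminant.

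For $p=1/2+y$ with $0\le y\le1/2$, we have $g\ge1.51+2.148y+1.15y^2$ and $\kappa\ge1.409+0.26y$. Hence

$$g\kappa-2d_2\ge0.127-0.981y+2.17y^2,\qquad b_1/\rho\ge(2+2.2y)(0.724-0.552y)-1.382.$$

The first quadratic has negative discriminant. The second is concave, and is positive at $y=0$ and $y=1/2$. Finally, all these quantities are continuous in $p$, so the bounds are uniform over $[0,1]$. ■

**Proof of Theorem 1:**

Since $0.724\cdot1.724<5/4$, Lemma 5 applies in both cases. Throughout this proof, constants depend only on α. Put

$$\Psi=\frac1N\sum_{k\ge1}\varphi(k)|A_k|,\qquad q=\frac{|A_+|}N,\qquad s=\frac{|S|}N,\qquad z=s-\frac\rho{1+\rho}.$$

Then $q\le\Psi\le\varphi(K)q$ and $|z|\le1$, and

$$a|A_0|/N=\rho+O(|z|+q),\qquad as=\rho^2+O(|z|).\tag{3}$$

Since $\lambda r=a+O(1/r)$, inequality (2) gives

$$\frac{\lambda h(X,Y)}N=a\,\frac{|X|}N\,\frac{|Y|}N+O(r^{-1/2}).\tag{4}$$

We now find the effect of each kind of move on $N\Psi$.

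*Removals:*

A node of load $k\ge1$ loses weight $d_k$ at rate $k$.

*Insertions between $A_k$ and $A_0$, where $k\ge1$:*

The edge lies outside $U$, and has $k$ neighbors in $D$ and none in $L$. Unless $k=1$ and the insertion is sliding, it joins $D$, for a gain of $d_{k+1}+1$. In the exceptional case it joins $L$, and one edge of $D$ with an end of load 1 is deleted. The loss is then at most $1+d_*$.

*Insertions between $A_k$ and $S$, where $k\ge1$:*

Let the edge be $ij$, with $i\in A_k$ and $jj'\in L$. A plain insertion does nothing. A sliding insertion puts $ij$ and $jj'$ in $D$. The loads of $i,j,j'$ go from $k,0,0$ to $k+1,2,1$, for a gain of $d_{k+1}+2+d_2$.

*Other insertions:*

An insertion with no end in $A_+$ leaves $D$ unchanged. An insertion with both ends in $A_+$ changes $N\Psi$ by $O(1)$. By (4), the latter have total rate $O(q^2+r^{-1/2})N$.

We sum these contributions using (3) and (4). All loads above $K$ contribute alike, so (4) is needed for only $O(K)$ pairs of sets. The result is

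$$\mathcal L\Psi\ge\sum_{k\ge1}b_k\frac{|A_k|}N-O(q|z|+q^2+r^{-1/2}).$$

With $\beta=b/\varphi(K)$ and a suitable constant $C$, this gives

$$\mathcal L\Psi\ge(\beta-C|z|-C\Psi)\Psi-Cr^{-1/2}.\tag{5}$$

Every move changes Ψ and $s$ by $O(1/N)$. Moreover, the moves that change either quantity have total rate $O(N)$. Indeed, insertions have total rate $\lambda n=O(N)$, the set $L$ has at most $N/2$ edges, and at most $KN$ edges of $D$ have an end of load at most $K$.

Next consider $s=2|L|/N$. Removals contribute $-s$ to its drift. Insertions inside $A_0$ contribute $\lambda h(A_0,A_0)/N$. Every other move that changes $|L|$ is an insertion with an end in $A_+$, and these have total rate $O(qN)$. Thus

$$\mathcal Ls=a(1-s)^2-s+O(q+r^{-1/2}).$$

The function $a(1-s)^2-s$ vanishes at $z=0$ and has derivative at most $-1$ on $[0,1]$. The squared jumps contribute $O(1/N)$ to $\mathcal L(z^2)$, and $N>r$. After enlarging $C$, we obtain

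$$\mathcal L(z^2)\le-2z^2+C\Psi+Cr^{-1/2}.\tag{6}$$

We combine (5) and (6) in the single function

$$W=\ln\Psi-Mz^2,\qquad M=\frac{C^2}{2\beta}.$$

Choose $\delta\in(0,1)$ with $C(1+M)\delta\le\beta/4$. Put $w=\ln\delta-M$ and $\delta'=e^{w-1}$. If $W\ge w-1$ then $\Psi\ge\delta'$, and if $W\le w$ then $\Psi\le\delta$.

Take $r$ so large that a move changes Ψ by at most $\delta'/2$. Recall that $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. So whenever $w-1\le W\le w$,

$$\mathcal LW\ge\beta-C|z|+2Mz^2-C(1+M)\delta-O(r^{-1/2})\ge\frac\beta4.\tag{7}$$

The last step holds for large $r$, because $2Mz^2-C|z|\ge-C^2/(8M)=-\beta/4$. These requirements on $r$ determine $\Delta_0$.

It remains to show that $W$ rarely crosses this interval. There is a constant $C_1$ such that, whenever $W\ge w-1$, each move changes $W$ by at most $C_1/N$, and the moves that change it have total rate at most $C_1N$. Let

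$$\gamma=\min\Big(\frac1{2C_1},\frac\beta{4C_1^3}\Big),\qquad Y=\exp\big(\gamma N(w-W)\big).$$

If $w-1\le W\le w$, then (7) and the bound $e^y\le1+y+y^2$ for $|y|\le1$ give

$$\mathcal LY\le Y\big(-\gamma N\beta/4+\gamma^2C_1^3N\big)\le0.$$

If $W>w$, then $Y<1$ and one step multiplies $Y$ by at most $e^{1/2}$. In both cases the expected increase of $Y$ in one step is at most 1.

Initially $\Psi\ge1$, so $W\ge-M>w$ and $Y<1$. Let τ be the first time that $W<w-1$. Then $\mathrm E[Y_{\min(t,\tau)}]\le t+1$, while $Y_\tau>e^{\gamma N}$. Since $\Psi=0$ at time $T$, we have $\tau\le T$, and so

$$\Pr[T\le t]\le\Pr[\tau\le t]\le(t+1)e^{-\gamma N}.$$

As $N=2n/r\ge2n/\Delta$, the theorem holds with $c=2\gamma$. ■

**Proof of Corollary 2:**

We run the bounding chain with $p=0$ alongside the scheme, using the same vertex $v$. If $v$ has a neighbor in $L$, neither move changes $(L,D)$. Otherwise, we make an insertion if $v\in f(L)$ and a removal if not. The set $L$ is independent, so the insertion has conditional probability $\frac\lambda{1+\lambda}$. Hence $(L,D)$ has the correct law.

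We claim that the subcube between $L$ and $U$ stays inside $I_t$. Suppose this holds before a step. By (1), the sets $L$ and $L\cup\{x\}$, for $x\in D$, are independent members of $I_t$. Their images therefore lie in $I_{t+1}$. As $I_{t+1}$ is a subcube, it suffices to check that these images realize every value allowed at each vertex by the new state.

At vertices other than $v$ this is clear, since $f$ changes only $v$. If $v$ is decided after the step, its value is the one it has in $f(L)$. If $v$ is undecided after the step, then $v\in f(L)$, and $v$ has a neighbor $x\in D$, so $v\notin f(L\cup\{x\})$. This proves the claim. Thus $|I_t|=1$ forces $D_t=\emptyset$. ■

**Proof of Theorem 3:**

Now $G$ is arbitrary and $p=0$. Let $\Delta_w$ denote the degree of a vertex $w$. Its *type* is $(k_w,m_w)$, its numbers of neighbors in $D$ and in $L$. Let $F$ be the set of vertices of type $(0,0)$, and define

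$$Q=\{w:k_w\ge1,\ m_w=0\},\qquad P_0=\{w:k_w\ge1,\ k_w+m_w\ge3\},$$

$$J=\sum_{v\in D}(\Delta-\Delta_v),\qquad\Lambda=J+|P_0|.$$

*The basic potential:*

An insertion in $Q$ places its vertex in $D$, and an insertion in $F$ places its vertex in $L$. Since $D\subseteq Q\cup F$,

$$\mathcal L|D|=\lambda|Q\setminus D|-\lambda|D\cap F|-|D|=\lambda|Q|-(1+\lambda)|D|.\tag{8}$$

An insertion at $v\in Q$ adds to $Q$ exactly the neighbors of $v$ in $F$. An insertion at $v\in F$ takes out of $Q$ exactly the neighbors of $v$ in $Q$. Each effect sums to λ times the number of edges between $Q$ and $F$, so the two cancel. Only removals remain, giving

$$\mathcal L|Q|=|\{w:k_w\ge1,\ m_w=1\}|-|\{w:k_w=1,\ m_w=0\}|.$$

Checking the cases $m_w=0$, $m_w=1$ and $m_w\ge2$ shows that $w$ contributes at most $k_w-2\cdot\mathbf 1_Q(w)-\mathbf 1_{P_0}(w)$ to the right side. Also $\sum_wk_w=\Delta|D|-J$. Hence $\mathcal L|Q|\le\Delta|D|-2|Q|-\Lambda$. For

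$$\Phi_0=\Delta|D|+\frac{\lambda\Delta}2|Q|,$$

we conclude from (8) that

$$\mathcal L\Phi_0\le\Big(\frac{\lambda(\Delta-2)}2-1\Big)\Delta|D|-\frac{\lambda\Delta}2\Lambda.\tag{9}$$

When $D=\{v\}$ and $\Delta_v=\Delta$, the value of $\Phi_0$ is $1+\lambda\Delta/2$ times the distance between $L$ and $L\cup\{v\}$ used in [15]. Inequality (9) already covers $\lambda<\frac2{\Delta-2}$. To go further we use the term Λ. It can vanish in a given state, but we show that any undecided vertex tends to produce it within a few moves.

*Controlled functions:*

Assume for now that $1\le\lambda(\Delta-2)\le3$. Then $\lambda\le3$ and $1\le\lambda\Delta\le9$. All implied constants below are absolute. Call a nonnegative function $g$ of the state *controlled* if there is a function $R$ such that, in every state,

$$|R|=O(\Delta|D|)\qquad\text{and}\qquad\mathcal LR\ge g-O(\Lambda).$$

Our goal is to prove that $\Delta|D|$ is controlled. The functions $J$ and $|P_0|$ are controlled, with $R=0$. So is any nonnegative function bounded by a constant times a sum of boundedly many controlled functions. We also have the following rule:

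$$\text{if }f=O(\Delta|D|)\text{ is controlled and }\mathcal Lf\ge g-O(f),\text{ then }g\text{ is controlled.}\tag{10}$$

To see this, take $R$ to be $f$ plus a suitable constant multiple of the function that controls $f$.

Call a vertex $w$ *open* if $w\notin U$ and $m_w=0$. An insertion at an open vertex adds it to $U$. Let $\mathcal O_k$ be the set of open vertices of type $(k,0)$.

We apply (10) to sets $P$ of ordered paths on $j\le3$ vertices, where each path contains a vertex with a neighbor in $D$. For such a set write $\|P\|=\lambda^{j-1}|P|$, so that $\|P\|=O(\Delta|D|)$. Each of our sets is defined by requiring vertices of the path to be open, to lie outside $U$, to have specified types with $k+m\le2$, or to satisfy some of the bounds $k\ge1$, $k+m\ge2$, $k+m\ge3$. A path can leave such a set only through an insertion within distance one of it, or through one of a bounded number of removals. So it leaves at rate $O(1)$.

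Suppose we list distinct pairs, each consisting of a move and a path that lies in $P$ after that move. Suppose the moves listed with any one path have total rate $O(1)$, and the whole list has total rate ν. Discarding the pairs whose path is already in $P$ gives

$$\mathcal L\|P\|\ge\lambda^{j-1}\nu-O(\|P\|).$$

By (10), *if $\|P\|$ is controlled then so is $\lambda^{j-1}\nu$.* In each use below, the moves listed with a path are insertions at neighbors of its vertices, or a single removal.

*Open vertices with two undecided neighbors:*

Define the following sets of adjacent pairs $(w,x)$.

- $P_1$: the vertex $w\in Q$ is open, and $k_x+m_x\ge2$. Inserting $w$ puts $x$ in $P_0$.
- $P_2$: we have $k_w\ge1$ and $k_w+m_w\ge2$, and $x$ is open. Inserting $x$ puts $w$ in $P_0$.
- $P_3$: the vertex $w$ has type $(2,0)$ and $x$ has type $(0,1)$. The neighbor of $x$ in $L$ is not adjacent to $w$, and removing it puts $(w,x)$ in $P_2$.

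Thus $\|P_1\|$, $\|P_2\|$ and $\|P_3\|$ are controlled. So is

$$J'=\lambda\sum_{w\in Q\setminus D}(\Delta-\Delta_w),$$

by (10), because $\mathcal LJ\ge J'-(1+\lambda)J$.

A vertex $w\in\mathcal O_2$ has $\Delta_w-2$ neighbors $x$ outside $U$, and each gives a pair in $P_1\cup P_2\cup P_3$. Therefore

$$|\mathcal O_2|\le\lambda(\Delta-2)|\mathcal O_2|\le\|P_1\|+\|P_2\|+\|P_3\|+J',$$

and $|\mathcal O_2|$ is controlled.

*Open vertices with one undecided neighbor:*

Let $P_4$ be the set of adjacent pairs $(w,x)$ with both vertices in $\mathcal O_1$. Inserting $x$ puts $w$ in $\mathcal O_2$, so $\|P_4\|$ is controlled.

Consider paths $(x,w,y)$ in which $w\in\mathcal O_1$, and $x,y$ are distinct vertices outside $U$, each of type $(0,0)$ or $(0,1)$. Let $\Pi_i$ consist of those with exactly $i$ ends of type $(0,1)$. A path in $\Pi_0$ falls into one of two cases.

- If $x$ and $y$ are not adjacent, inserting $x$ gives $w$ type $(1,1)$ and leaves $y$ open. This puts $(w,y)$ in $P_2$.
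- If $x$ and $y$ are adjacent, inserting $w$ puts $(x,y)$ in $P_4$.

Hence $\|\Pi_0\|$ is controlled. For a path in $\Pi_i$ with $i\ge1$, take an end of type $(0,1)$ and remove its neighbor in $L$. That neighbor is not adjacent to $w$, so the path moves into $\Pi_0\cup\dots\cup\Pi_{i-1}$. Thus $\|\Pi_1\|$, and then $\|\Pi_2\|$, are controlled.

The number of ordered pairs of distinct neighbors of $w\in\mathcal O_1$ outside $U$ is

$$(\Delta_w-1)(\Delta_w-2)\ge(\Delta-1)(\Delta-2)-2\Delta(\Delta-\Delta_w).$$

If a neighbor $x\notin U$ has a type other than $(0,0)$ and $(0,1)$, then $(w,x)\in P_1\cup P_4$. Since $\lambda^2(\Delta-1)(\Delta-2)\ge1$, it follows that

$$|\mathcal O_1|\le\|\Pi_0\|+\|\Pi_1\|+\|\Pi_2\|+2\lambda\Delta\big(\|P_1\|+\|P_4\|+J'\big).$$

So $|\mathcal O_1|$ is controlled.

*The corrected potential:*

Since $Q\setminus D\subseteq\mathcal O_1\cup\mathcal O_2\cup P_0$, the function $|Q\setminus D|$ is controlled, say by $R'$. Put $R=\lambda\Delta R'-\Delta|D|$. By the first equality in (8), there is an absolute constant $C_0\ge1$ with

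$$|R|\le C_0\Delta|D|,\qquad\mathcal LR\ge\Delta|D|-C_0\Lambda.$$

Let $\varepsilon=1/(2C_0)$ and $\Phi=\Phi_0-\varepsilon R$. For $1\le\lambda(\Delta-2)\le2+\varepsilon$, inequality (9) and the bound $|Q|\le\Delta|D|$ give

$$\mathcal L\Phi\le-\frac\varepsilon2\Delta|D|,\qquad\frac12\Delta|D|\le\Phi\le6\Delta|D|.$$

For $\lambda(\Delta-2)<1$ the same inequalities hold with $\Phi=\Phi_0$, directly from (9). As $1+\lambda\le4$, each step multiplies $\mathrm E[\Phi]$ by at most $1-\varepsilon/(48n)$. Therefore

$$\Pr[T>t]\le\mathrm E|D_t|\le12n\exp\Big(-\frac{\varepsilon t}{48n}\Big).$$

■

**Remark:**

We have not computed ε or $\Delta_0$, and we do not know whether $\alpha_*$ is the exact worst-case constant. Theorem 1(b) concerns Huber's rule, which only counts undecided neighbors. It does not cover a slide rule that also uses the edges among those neighbors. Finally, the lower bounds concern the time needed to *certify* coalescence by a subcube. Whether the identity coupling itself always meets in polynomial time below $\lambda_c(\Delta)$ is not settled here.
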